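# Justifying the adiabatic approximation of time-dependent density functional theory through boundary residuals & an all-orders action principle for the density

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-dependent density functional theory (TDDFT) reproduces the density of interacting electrons with non-interacting ones. The required potential depends on the whole history of the density. Almost all applications replace it by the ground-state functional of the instantaneous density. This *adiabatic approximation* is believed to become exact for slow motion. The quantum adiabatic theorem does not imply this, and the existence theory for the exact potential is local in time.

In this work, we prove the approximation for any number of electrons on the three-dimensional torus, with Coulomb repulsion and fixed point nuclei allowed. If a positive density moves at speed $\varepsilon$ through non-degenerate ground-state densities, the exact potential exists up to time $1/\varepsilon$ and differs from the adiabatic one by $O(\varepsilon^2)$. This exponent is optimal. To every order in $\varepsilon$, the potential is the variational derivative of a time-local, reversible action. We also show that the approximation can fail at order one for a non-degenerate excited state. The action principle answers a question suggested by the treatment of boundary residuals in Lagrangian Equilibrium Propagation.

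## 1 Introduction

**Electron dynamics from the density alone.** TDDFT rests on the map from a density history to the potential that produces it [RG84, vL99]. The Hartree-exchange-correlation (Hxc) potential is the difference between this map for non-interacting and for interacting electrons. In practice its memory is nearly always discarded [LM23], on the grounds that memory should be negligible when the density changes slowly.

**The adiabatic approximation and its missing proof.** Adiabatic theorems [ASY87, Ne93] assume that the *potential* is slow. Here only the *density* is known to be slow. The potential could oscillate, grow, or cease to exist before the density has moved appreciably.

Lauritsen, Lewin and Oldenburg recently constructed the potential on the torus, for analytic data [LLO26a, LLO26b] and then for Sobolev data [LLO26c]. This local theory does not reach the adiabatic time scale. On a lattice, the potential can become singular in finite time [CD26]. The approximation has been studied for two electrons, where the inversion is explicit [TGK08], but we know of no general proof. This is our first question:

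> *Does the exact potential exist on the adiabatic time scale, and does it approach the ground-state functional?*

**Action-based approaches.** Runge and Gross proposed that the potential is the derivative of an action. Its own derivative would then be symmetric in time, which contradicts causal memory [GDP96]. This "causality paradox" has been circumvented by a Keldysh contour [vL98] and by adding a boundary term [Vi08].

Pourcel, Basu, Ernoult and Gilra meet the same obstacle in machine learning [PBEG25]. They equate mixed derivatives of an action and isolate the *boundary residual* that causal boundary conditions leave behind. They then remove its intractable part, using parameter-dependent boundary conditions and time reversal. This suggests a second question:

> *Can a choice of boundary conditions restore a real-time action principle for the density?*

Our contributions are the following.

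- We construct boundary conditions that cancel the residual. They give a local, reversible action to every order in the speed (Section 3).
- We show that the residual is definite at a ground state. We use this to prove that the exact potential exists up to time $1/\varepsilon$ and follows that action (Section 4.1).
- We deduce the adiabatic approximation with its optimal error (Section 4.2).
- We prove that a spectral gap alone is insufficient (Section 5).

## 2 Preliminaries and problem formulation

### 2.1 The inverse problem: a prescribed time-varying density

Let $\mathbb T^3$ be a rectangular torus. Let $\mathcal H$ be the space of antisymmetric $N$-electron wavefunctions with a fixed value of $S_z$. Its Sobolev subspaces are $\mathcal H^s$, with norms $\|\cdot\|_s$. For a real $v\in L^2(\mathbb T^3)$, set
$$\hat v=\sum_i v(x_i),\qquad U=\sum_{i<j}u(x_i-x_j),\qquad H^{\rm int}=-\tfrac12\Delta+U,\qquad H_v=H^{\rm int}+\hat v .$$
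The interaction $u$ is real, even and $C^1$ away from $0$, with $|u|\le C|x|^{-1}$ and $|\nabla u|\le C|x|^{-2}$. This includes periodic Coulomb repulsion and $u=0$. The class $L^2$ includes nuclear Coulomb potentials.

Define
$$n[\Phi,\Psi](x_1)=N\operatorname{Re}\sum_{\rm spins}\int\overline\Phi\,\Psi\,dx_2\cdots dx_N ,$$
so that $\operatorname{Re}\langle\Phi,\hat w\Psi\rangle=\int w\,n[\Phi,\Psi]$. The density of $\Psi$ is $\rho_\Psi=n[\Psi,\Psi]$.

A *trajectory* is a pair $(\Psi,v)\in L^\infty_t(\mathcal H^2\times L^2)$ with $i\dot\Psi=H_v\Psi$ and $\|\Psi\|_0=1$. A *change of gauge* adds a function of time to $v$ and adjusts the phase of $\Psi$ accordingly. The inverse problem asks for a trajectory with a given initial state and a given density.

### 2.2 A primer on ground-state functionals

Let $\mathcal D_u$ be the set of everywhere positive densities of non-degenerate ground states of $H_v$, with $v\in L^2$.

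**Proposition 1 (Static inversion).** *The set $\mathcal D_u$ is open in $\{\rho\in H^2:\int\rho=N\}$. Each $\rho\in\mathcal D_u$ is the ground-state density of exactly one potential $v_0[\rho]$ with ground energy zero. This potential and the real ground state $\Psi_0[\rho]\in\mathcal H^2$ depend smoothly on $\rho$, once the sign of $\Psi_0$ is chosen locally.*

The proof is in Appendix B. We write $h=H_{v_0[\rho]}$, and $h^{-1}$ for its inverse on $\Psi_0^\perp$, extended by zero. The Hohenberg–Kohn functional is $F[\rho]=\langle\Psi_0,H^{\rm int}\Psi_0\rangle$.

A *slow path* is a map $\rho\in C^\infty((-\infty,1];H^2)$ with values in $\mathcal D_u$ that is constant for $\tau\le0$. It is traversed at speed $\varepsilon$ by setting $\tau=\varepsilon t$. Primes denote $\partial_\tau$ and dots denote $\partial_t$.

**Toy example: two electrons with $S_z=0$.** The spatial ground state is always non-degenerate and strictly positive [Si82]. For $u=0$, every positive normalized $\rho\in H^2$ lies in $\mathcal D_0$. If $\rho'=-\operatorname{div}(\rho\nabla\phi)$, the orbital $\sqrt{\rho/2}\,e^{i\varepsilon\phi}$ solves the inverse problem with
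$$v=\frac{\Delta\sqrt\rho}{2\sqrt\rho}-\varepsilon^2\Big(\phi'+\frac12|\nabla\phi|^2\Big).$$
This familiar formula is local in time and even in $\varepsilon$. We will show that both properties hold asymptotically in general.

## 3 The action principle: from static to slowly varying densities

### 3.1 Boundary residuals of the Schrödinger action

The Runge–Gross action is $A=\int_0^T\operatorname{Re}\langle\Psi,(i\partial_t-H^{\rm int})\Psi\rangle\,dt$. The next lemma is the Schrödinger counterpart of [PBEG25, Theorem 1]. In this setting it is due to Vignale [Vi08].

**Lemma 1 (Arbitrary boundary conditions).** *For a smooth family of trajectories with parameters $(\theta,\beta)$,*
$$\partial_\beta A=\int_0^T\!\!\int v\,\partial_\beta\rho-\big[\operatorname{Im}\langle\Psi,\partial_\beta\Psi\rangle\big]_0^T,\tag{1}$$
$$\int_0^T\!\!\int(\partial_\theta v\,\partial_\beta\rho-\partial_\beta v\,\partial_\theta\rho)=\underbrace{\big[2\operatorname{Im}\langle\partial_\theta\Psi,\partial_\beta\Psi\rangle\big]_0^T}_{\text{boundary residual}} .\tag{2}$$

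*Proof.* Integrate by parts in $t$ and use $(i\partial_t-H^{\rm int})\Psi=\hat v\Psi$ to obtain (1). Equating $\partial_\theta\partial_\beta A$ with $\partial_\beta\partial_\theta A$ gives (2). ∎

**Two unsatisfactory choices.** Fixing the initial state is causal, but leaves a residual at $T$. Fixing both endpoint states removes the residual, but a prescribed density then overdetermines the problem.

### 3.2 Boundary residual cancellation

As in [PBEG25], we let the boundary state depend on what is being varied. We take it to be a function of the density and its time derivatives *at that endpoint*. Variations of the density inside the interval then leave both endpoint states unchanged. This choice is consistent with the dynamics to all orders.

**Theorem 1 (Local reversible action).** *For each $k\ge1$ there are functions $\Psi_k\in\mathcal H^2$ and $v_k\in L^2$ of $(\rho,\rho',\dots,\rho^{(k)})$. They are smooth in $\rho\in\mathcal D_u$ and polynomial in the derivatives, with exactly $k$ time derivatives in each term. Along every smooth path in $\mathcal D_u$ the following hold.*

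1. *The formal series $\Psi=\sum_{k\ge0}\varepsilon^k\Psi_k$ and $v=\sum_{k\ge0}\varepsilon^kv_k$ satisfy $i\varepsilon\Psi'=H_v\Psi$ and $\rho_\Psi=\rho$.*
2. *$v_k=0$ for odd $k$.*
3. *Put $L_k=\int v_k\rho$ and $A_k=\int L_k\,d\tau$. For every smooth variation $\xi$ with zero spatial mean and compact support in time,*
$$\partial_\beta A_k[\rho+\beta\xi]\big|_{\beta=0}=\iint v_k\,\xi .$$
4. *$L_0=-F[\rho]$ and $L_2=\mathcal K(\rho,\rho'):=\langle\Psi_0',h^{-1}\Psi_0'\rangle$.*

The proof is in Appendix C.

**Interpretation.** The density behaves as a reversible mechanical system with Lagrangian
$$\varepsilon^2\mathcal K(\rho,\rho')-F[\rho]-\int v\rho+\varepsilon^4L_4+\cdots .$$
The kinetic term is the cranking formula of Inglis [In56], with the whole density as collective coordinate. So far the series is formal.

## 4 The exact potential follows the action

### 4.1 Existence on the adiabatic time scale

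**Theorem 2 (Adiabatic theorem for the inverse problem).** *Let $\rho$ be a slow path. For all small $\varepsilon>0$ there is a trajectory on $[0,1/\varepsilon]$ with initial state $\Psi_0[\rho(0)]$ and density $\rho(\varepsilon t)$. It is unique up to gauge. For every $m\ge1$, in a suitable gauge,*
$$\sup_{0\le t\le1/\varepsilon}\Big(\Big\|v(t)-\sum_{k<m}\varepsilon^kv_k(\varepsilon t)\Big\|_{L^2}+\Big\|\Psi(t)-\sum_{k<m}\varepsilon^k\Psi_k(\varepsilon t)\Big\|_2\Big)=O(\varepsilon^m).$$
*The same holds for slow paths $\rho^\varepsilon$ that converge to a slow path in every $C^l([0,1];H^2)$, with $v_k$ and $\Psi_k$ evaluated along $\rho^\varepsilon$.*

*Sketch of the proof.* Consider a linearized trajectory $a=\partial_\theta\Psi$ about a stationary state, and suppose it leaves the density unchanged. Its time derivative $\dot a$ is another such trajectory. For this pair the left side of (2) vanishes, so the residual
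$$2\operatorname{Im}\langle a,\dot a\rangle=-2\langle a,ha\rangle$$
is conserved. At a ground state it controls $\|a\|_1^2$ up to gauge. Along a slow path it changes at relative rate $O(\varepsilon)$, so errors are amplified by a bounded factor over time $1/\varepsilon$. Appendix D gives the complete nonlinear proof.

**No memory at any order.** If two slow paths agree near some instant, their exact potentials at that instant agree, up to a constant, to every order in $\varepsilon$. Their earlier histories are irrelevant. Likewise, retracing a density path retraces the potential to every order.

### 4.2 The Kohn–Sham potential of a slowly driven system

Superscripts $u$ and $0$ distinguish the interacting and non-interacting functionals. On $\mathcal D_u\cap\mathcal D_0$, the ground-state Hxc potential is $v_{\rm Hxc}^{\rm gs}=v_0^0-v_0^u$.

**Corollary 1 (Adiabatic approximation).** *Let $v_{\rm ext}\in C^\infty((-\infty,1];L^2)$ be constant for $\tau\le0$. Suppose each $H_{v_{\rm ext}(\tau)}$ has a non-degenerate ground state whose density lies in $\mathcal D_u\cap\mathcal D_0$. Evolve the initial ground state under $v_{\rm ext}(\varepsilon t)$, and let $\rho^\varepsilon(\tau)$ be its exact density at time $\tau/\varepsilon$.*

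*For small $\varepsilon$, a Kohn–Sham potential $v_s$ reproduces this density on all of $[0,1/\varepsilon]$, starting from the non-interacting ground state. It is unique up to gauge. For every $m\ge0$, uniformly in time and in $L^2$ modulo constants,*
$$v_s-v_{\rm ext}=v_{\rm Hxc}^{\rm gs}[\rho^\varepsilon]+\sum_{k=1}^m\varepsilon^{2k}\,\frac{\delta(A^0_{2k}-A^u_{2k})}{\delta\rho}[\rho^\varepsilon]+O(\varepsilon^{2m+2}).\tag{3}$$

The case $m=0$ is the adiabatic approximation. The spectral and density hypotheses concern ground states only. They hold automatically for two electrons with $S_z=0$.

**Proposition 2 (Optimality).** *There are a smooth interaction and a driving as in Corollary 1, with $N=2$, for which $v_s-v_{\rm ext}-v^{\rm gs}_{\rm Hxc}[\rho^\varepsilon]$ is not $o(\varepsilon^2)$ modulo constants.*

The proofs are in Appendices E and F.

**Comparison with previous work.** The results of [LLO26a, LLO26b, LLO26c] do not require slow motion. We add existence over a diverging time interval, during which the density changes by order one, and we identify the potential to all orders. Van Leeuwen used ground-state positivity to prove injectivity of the linear response [vL01]. Our estimate is a nonlinear, time-varying relative of that argument. Functionals built on the gapless electron gas contain a dissipative term of first order in the speed [GK85]. Equation (3) shows that the exact functional has no such term in the present regime.

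## 5 From ground states to excited states

The usual adiabatic theorem applies to any isolated eigenvalue. Theorem 2 does not, because the residual is indefinite at an excited state.

**Theorem 3 (A gap is not enough).** *Take $u=0$, $N=2$, $S_z=1$ and periods $(2\pi,\pi,\pi)$. There is a non-degenerate excited eigenstate of $H^{\rm int}$ with uniform density, and there are smooth potentials $v^\varepsilon$ vanishing for $t\le0$, such that:*

1. *the density $\rho^\varepsilon(\tau)$ generated from this state at time $\tau/\varepsilon$ converges to the uniform density in every $C^l([0,1];H^2)$, exponentially fast in $1/\varepsilon$;*
2. *$v^\varepsilon(1/\varepsilon)$ is a non-constant function that does not depend on $\varepsilon$.*

The zero potential produces the uniform density from the same initial state. Hence no continuous function of the density and finitely many of its slow-time derivatives approximates the exact potential for both histories. The example is explicit (Appendix G).

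## 6 Discussion and future work

**Summary.** (a) Along slow paths of positive, non-degenerate ground-state densities, the exact potential exists on the adiabatic time scale, and the adiabatic approximation has error $O(\varepsilon^2)$. (b) In the same regime a real-time action principle holds to all orders. The memory behind the causality paradox is smaller than any power of the speed.

**Limitations and future directions.** We work on the torus, and our constants depend on $N$, the gaps and the minimum of the density. The whole space, level crossings and the thermodynamic limit remain open. The series is asymptotic, and we do not claim that it converges. Finally, Corollary 1 compares functionals along the exact density. It does not analyze self-consistent propagation with a truncated functional.

# Appendix

## A Preparatory results

Inner products are antilinear in the first argument. For real $f$ and $g$, define
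$$S_gf=\operatorname{div}(g\nabla f),\qquad D_f=\sum_i\Big(\nabla f(x_i)\cdot\nabla_i+\tfrac12\Delta f(x_i)\Big),$$
$$Q_f(\Phi,\Psi)=\operatorname{Re}\sum_i\int\Big(\nabla_i\overline\Phi\cdot\nabla^2f(x_i)\nabla_i\Psi-\nabla f(x_i)\cdot\nabla_iU\;\overline\Phi\Psi\Big).$$

View wavefunctions as Hilbert-space-valued functions of $x_1$. The embeddings $H^{1/2}\subset L^3$, $H^1\subset L^6$ and $H^{7/4}\subset L^\infty$, together with $H^2\cdot H^s\subset H^s$ for $0\le s\le2$, give
$$\begin{aligned}
\|n[\Phi,\Psi]\|_{H^s}&\le C\|\Phi\|_2\|\Psi\|_s\qquad(0\le s\le2),\\
\|\hat w\Psi\|_0&\le C\|w\|_{L^2}\|\Psi\|_{7/4},\qquad \|D_f\Psi\|_0\le C\|f\|_{H^2}\|\Psi\|_2,\\
\|\hat w\Psi\|_{-1}&\le C\min\big(\|w\|_{L^2}\|\Psi\|_1,\ \|w\|_{H^{-1}}\|\Psi\|_2\big),\\
\|S_gf\|_{L^2}&\le C\min\big(\|g\|_{H^{7/4}}\|f\|_{H^2},\ \|g\|_{H^1}\|f\|_{H^3}\big),\\
|Q_f(\Phi,\Psi)|&\le C\|\Phi\|_2\min\big(\|\Psi\|_{7/4}\|f\|_{H^2},\ \|\Psi\|_1\|f\|_{H^3}\big).
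\end{aligned}\tag{4}$$
For the last line, let $a_\Phi(x_1)$ be the $L^2$ norm of $(\Phi,\nabla\Phi)$ in the remaining variables. Hardy's inequality in those variables gives $|Q_f|\le C\int(|\nabla f|+|\nabla^2f|)\,a_\Phi a_\Psi$. Then apply Hölder with exponents $(2,6,3)$ or $(3,6,2)$.

In particular, $H_v$ is self-adjoint on $\mathcal H^2$. Uniformly for $v$ bounded in $L^2$,
$$\|\Phi\|_2\le C(\|H_v\Phi\|_0+\|\Phi\|_0),\qquad \langle\Phi,H_v\Phi\rangle\ge\tfrac14\|\Phi\|_1^2-C\|\Phi\|_0^2.\tag{5}$$

**Lemma 2 (Force balance, cf. [vL99]).** *For $\Psi\in\mathcal H^2$, $v\in L^2$ and $f\in H^2$,*
$$B_f(\Psi,v):=2\operatorname{Re}\langle H_v\Psi,D_f\Psi\rangle=\int v\,S_{\rho_\Psi}f-\frac14\int\Delta\rho_\Psi\,\Delta f+Q_f(\Psi,\Psi).\tag{6}$$
*If $(\Psi,v)$ is bounded in $\mathcal H^2\times L^2$ and $i\dot\Psi=H_v\Psi+R$ with $R\in C^1_t\mathcal H$, then*
$$\frac{d^2}{dt^2}\int f\rho_\Psi=B_f(\Psi,v)+2\operatorname{Re}\langle R,D_f\Psi\rangle+2\frac d{dt}\operatorname{Im}\langle\hat f\Psi,R\rangle.\tag{7}$$

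*Proof.* By (4), it suffices to prove (6) for smooth $\Psi$ and $f$. The potential terms follow from $2\operatorname{Re}\overline\Psi D_f\Psi=\sum_i\operatorname{div}_i(\nabla f(x_i)|\Psi|^2)$. Since $D_f$ is antisymmetric, the kinetic term equals $\operatorname{Re}\langle\nabla\Psi,[\nabla,D_f]\Psi\rangle$, which gives the remaining terms.

Next, $[H_v,\hat f]=-D_f$, so
$$\frac d{dt}\int f\rho_\Psi=\langle\Psi,-iD_f\Psi\rangle+2\operatorname{Im}\langle\hat f\Psi,R\rangle.$$
Differentiating again gives (7). ∎

Let $V_M$ be the space of real trigonometric polynomials of degree at most $M$ and mean zero. Let $P_M$ be the orthogonal projection onto it. Let $V_\infty$ be the mean-zero subspace of $L^2$.

**Lemma 3 (Elliptic estimate).** *Suppose $\sigma\ge\kappa>0$ and $\|\sigma\|_{H^2}\le1/\kappa$. For $M\le\infty$ and $s\in\{0,1\}$, the map $P_MS_\sigma:V_M\cap H^{2+s}\to V_M\cap H^s$ has an inverse bounded by $C(\kappa)$. Consequently, for $w\in V_M$,*
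$$\|w\|_{H^{-s}}\le C\sup\Big\{\int w\,S_\sigma f:\ f\in V_M,\ \|f\|_{H^{2+s}}\le1\Big\}.$$

*Proof.* Let $M<\infty$ and $g=P_MS_\sigma f$. Testing against $f$, $\Delta f$ and $\Delta^2f$, which all lie in $V_M$, gives
$$\begin{aligned}
\|f\|_{H^1}&\le C\|g\|_{L^2},\\
\|f\|_{H^2}&\le C\big(\|g\|_{L^2}+\|\nabla\sigma\|_{L^6}\|\nabla f\|_{L^3}\big),\\
\|f\|_{H^3}&\le C\big(\|g\|_{H^1}+\|\nabla\sigma\|_{L^6}\|\nabla^2f\|_{L^3}+\|\nabla^2\sigma\|_{L^2}\|\nabla f\|_{L^\infty}\big).
\end{aligned}$$
The norms of $f$ on the right are of lower order and are absorbed by interpolation. This proves the bound, and hence invertibility. For $M=\infty$, solutions are obtained as weak limits, and testing against $f$ gives uniqueness. The last claim follows by duality. ∎

**Lemma 4 (Evolution of the residual).** *Let $v$ be Lipschitz in time with values in $L^2$. Let $\Phi\in L^\infty_t\mathcal H^2$ solve $i\dot\Phi=H_v\Phi+G$ with $G\in L^\infty_t\mathcal H$. Then, almost everywhere,*
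$$\frac d{dt}\langle\Phi,H_v\Phi\rangle=\langle\Phi,\widehat{\dot v}\,\Phi\rangle-2\operatorname{Re}\langle\dot\Phi,G\rangle .$$

*Proof.* $\Phi$ is Lipschitz in $\mathcal H$ and weakly continuous in $\mathcal H^2$. So $\langle\Phi,H_v\Phi\rangle$ is Lipschitz, and difference quotients give the derivative $\langle\Phi,\widehat{\dot v}\Phi\rangle+2\operatorname{Re}\langle\dot\Phi,H_v\Phi\rangle$. Substitute $H_v\Phi=i\dot\Phi-G$. ∎

**Lemma 5 (Smoothness in time).** *Let $v\in C^\infty_tL^2$ be constant for $t\le0$, with $H_{v(0)}\Psi_0=0$. Let $\mathcal N$ be a smooth $\mathcal H^2$-valued map on a neighborhood of $(0,\Psi_0)$ in $\mathbb R\times\mathcal H^2$. Assume that $\mathcal N$ and its derivatives are bounded, and that $\mathcal N(t,\Psi_0)=0$ for $t\le0$. Then*
$$i\dot\Psi=H_v\Psi+\mathcal N(t,\Psi),\qquad\Psi(0)=\Psi_0,$$
*has a solution in $C^\infty_t\mathcal H^2$. It continues as long as it stays away from the boundary of that neighborhood.*

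*Proof.* By Kato's theorem [Ka53], the propagator of $H_v$ preserves $\mathcal H^2$ and is strongly continuous there. Consider $i\dot\xi=H_v\xi+G+\tilde G$ with $G\in C^1_t\mathcal H$ and $\tilde G\in C_t\mathcal H^2$. Apply Duhamel's formula to $\xi+(H_v+\Lambda)^{-1}G$, with $\Lambda$ large. This gives a solution in $C_t\mathcal H^2\cap C^1_t\mathcal H$ satisfying
$$\|\xi(t)\|_2\le C\Big(\|\xi(0)\|_2+\|G(0)\|_0+\int_0^t\big(\|\dot G\|_0+\|\tilde G\|_2\big)\Big).\tag{8}$$

Fix $k\ge1$. Take $\xi=\partial_t^k\Psi$ as unknown, with $\xi(0)=0$, and recover $\Psi-\Psi_0$ by integrating $k$ times. The $k$ times differentiated equation has the form above, with
$$G=\sum_{l\ge1}\binom kl\widehat{\partial_t^lv}\;\partial_t^{k-l}\Psi,\qquad\tilde G=\partial_t^k[\mathcal N(t,\Psi)].$$
By (8), Picard iteration converges for short times. The original equation and its first $k-1$ derivatives hold at $t=0$, so $\Psi$ solves it. Uniqueness in $C_t\mathcal H^2$ identifies the solutions for different $k$.

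The equation for $\xi$ is affine, with coefficients that depend on lower derivatives. So (8), Gronwall's lemma and induction on $k$ exclude blow-up of any derivative. ∎

The next lemma is included for completeness. For more regular potentials, see [LLO26c].

**Lemma 6 (Uniqueness).** *Let $(\Psi,v)$ be a trajectory with positive density $\rho$ that is Lipschitz in time with values in $\mathcal H^2\times L^2$. Any trajectory $(\tilde\Psi,\tilde v)$ with the same initial state and density equals it up to gauge.*

*Proof.* Choose the gauge so that $w=\tilde v-v$ has mean zero, and put $\eta=\tilde\Psi-\Psi$. Lemma 2 gives $\int wS_\rho f=-Q_f(\Psi+\tilde\Psi,\eta)$. By Lemma 3 and (4), $\|w\|_{H^{-1}}\le C\|\eta\|_1$.

We have $i\dot\eta=H_v\eta+\hat w\tilde\Psi$. Equality of the densities gives $n[\dot\eta,\tilde\Psi]=-n[\dot\Psi,\eta]$. Lemma 4 therefore yields
$$\frac d{dt}\langle\eta,(H_v+\Lambda)\eta\rangle=\langle\eta,\widehat{\dot v}\eta\rangle+2\int w\,n[\dot\Psi,\eta]+2\Lambda\operatorname{Im}\langle\eta,\hat w\Psi\rangle\le C\|\eta\|_1^2 .$$
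For large $\Lambda$, (5) and Gronwall's lemma give $\eta=0$, and then $w=0$. ∎

## B Proof of Proposition 1: static inversion

**Uniqueness.** We follow [HK64]. Let $\Psi$ and $\tilde\Psi$ be zero-energy ground states for $v$ and $\tilde v$ with the same positive density. Then $\langle\Psi,H_{\tilde v}\Psi\rangle+\langle\tilde\Psi,H_v\tilde\Psi\rangle=0$. Both terms are non-negative, so $H_{\tilde v}\Psi=0$. By (6) and Lemma 3, $\tilde v-v$ is constant. The constant is zero because both energies vanish.

**Linearization.** We claim that
$$\mathcal J(\eta,w)=\big(h\eta+\hat w\Psi_0,\ 2n[\Psi_0,\eta]\big)\tag{9}$$
is an isomorphism from real $\mathcal H^2\times L^2$ onto real $\mathcal H\times H^2$. Put $\eta_w=-h^{-1}\hat w\Psi_0$ and $\chi w=2n[\Psi_0,\eta_w]$. Neither changes when a constant is added to $w$.

In the system $\mathcal J(\eta,w)=(G,g)$, the first equation is equivalent to
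$$\eta=\alpha\Psi_0+h^{-1}G+\eta_w,\qquad\int w\rho=\langle\Psi_0,G\rangle.$$
The second of these conditions fixes the mean of $w$. Integrating the equation for $g$ fixes $\alpha$. It remains to show that $\chi:V_\infty\to V_\infty\cap H^2$ is bijective.

Shift $w$ so that $h\eta_w+\hat w\Psi_0=0$, and differentiate (6) at $(\Psi_0,v_0)$ in the direction $(\eta_w,w)$. The derivative of $B_f$ is zero, so
$$\frac14\int\Delta(\chi w)\,\Delta f=\int wS_\rho f+\int v_0S_{\chi w}f+2Q_f(\Psi_0,\eta_w).\tag{10}$$
By Lemma 3, the first term on the right defines an isomorphism from $V_\infty$ onto the dual of $V_\infty\cap H^2$. The other two are bounded by $C\|\eta_w\|_{7/4}\|f\|_{H^2}$, so they are compact in $w$. Thus $\chi$ is Fredholm of index zero.

If $\chi w=0$, then $0=\int w\chi w=-2\langle\eta_w,h\eta_w\rangle$. So $\eta_w=0$, and (10) makes $w$ constant. This proves the claim.

**Conclusion.** The operator $\mathcal J$ is the derivative of the smooth map $(\Psi,v)\mapsto(H_v\Psi,\rho_\Psi)$. The inverse function theorem gives a smooth family of zero-energy eigenstates for all nearby densities. They are non-degenerate ground states, because the second eigenvalue stays positive. ∎

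## C Proof of Theorem 1: the local reversible action

At order $\varepsilon^k$, the equations of part 1 read
$$h\Psi_k+\hat v_k\Psi_0=Z_k:=i\Psi_{k-1}'-\sum_{0<j<k}\hat v_j\Psi_{k-j},\qquad 2n[\Psi_0,\Psi_k]=-\sum_{0<j<k}n[\Psi_j,\Psi_{k-j}].\tag{11}$$
We solve them by induction while imposing time-reversal symmetry. For even $k$, $\Psi_k$ will be real. For odd $k$, $\Psi_k$ will be imaginary and $v_k=0$.

**Even $k$.** Both right sides are real, and we apply $\mathcal J^{-1}$ from (9).

**Odd $k$.** Now $Z_k$ is imaginary. The second equation holds for any imaginary $\Psi_k$, since $n$ vanishes on a pair of one real and one imaginary function.

Let $\Psi^<$ and $v^<$ be the sums through order $k-1$. By induction,
$$i\varepsilon\partial_\tau\Psi^<-H_{v^<}\Psi^<=\varepsilon^kZ_k+O(\varepsilon^{k+1}),\qquad\|\Psi^<\|_0^2=1+O(\varepsilon^k),$$
as polynomials in $\varepsilon$ with smooth coefficients. Pair the first identity with $\Psi^<$ and take imaginary parts. The left side becomes $\frac\varepsilon2\partial_\tau\|\Psi^<\|_0^2=O(\varepsilon^{k+1})$. Hence $\langle\Psi_0,Z_k\rangle=0$, and $\Psi_k=h^{-1}Z_k$ solves (11) with $v_k=0$.

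The operators $\mathcal J^{-1}$ and $h^{-1}:\mathcal H\to\mathcal H^2$ depend smoothly on $\rho$ alone. The recursion therefore has the stated polynomial structure. This proves parts 1 and 2.

**The action.** As formal series, $\operatorname{Re}\langle\Psi,(i\varepsilon\partial_\tau-H^{\rm int})\Psi\rangle=\int v\rho=\sum_k\varepsilon^kL_k$. The computation behind (1) holds coefficient by coefficient:
$$\sum_k\varepsilon^k\partial_\beta A_k=\iint v\,\xi-\varepsilon\big[\operatorname{Im}\langle\Psi,\partial_\beta\Psi\rangle\big].$$
Each $\Psi_k$ is local in time, so $\partial_\beta\Psi_k=0$ at both endpoints. This proves part 3.

Finally, $h\Psi_0=0$ gives $L_0=-F$. Since $\Psi_1=ih^{-1}\Psi_0'$ is orthogonal to $\Psi_0$, (11) gives
$$L_2=\langle\Psi_0,i\Psi_1'\rangle=-\langle\Psi_0',i\Psi_1\rangle=\langle\Psi_0',h^{-1}\Psi_0'\rangle.\qquad∎$$

## D Proof of Theorem 2: the exact trajectory

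**Step 1: a reference trajectory.** Fix $p\ge3$, and regard $\rho$ and all coefficients as functions of $t=\tau/\varepsilon$. Put
$$\Psi^a=\sum_{k<p}\varepsilon^k\Psi_k,\qquad v^a=\sum_{k<p}\varepsilon^kv_k,\qquad\rho^a=\rho_{\Psi^a},\qquad R=i\dot\Psi^a-H_{v^a}\Psi^a .$$
Write $\mathcal O(\varepsilon^q)$ for a function that vanishes for $t\le0$ and is $O(\varepsilon^q)$ together with each of its $t$-derivatives. By Theorem 1:

- $R$ and $\rho^a-\rho$ are $\mathcal O(\varepsilon^p)$, in $\mathcal H$ and $H^2$ respectively;
- $\dot\Psi^a$ and $\Psi^a-\Psi_0$ are $\mathcal O(\varepsilon)$ in $\mathcal H^2$;
- $\dot v^a$ and $v^a-v_0$ are $\mathcal O(\varepsilon)$ in $L^2$.

By compactness of the path, the density and the gap of $h$ are bounded below. The constants below use only these lower bounds and bounds on finitely many derivatives. Smooth maps are bounded near compact sets, so the constants are also uniform for a convergent family $\rho^\varepsilon$.

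**Step 2: finitely many constraints.** We use the force balance as a feedback law, as in [MTWB10, FT12]. Fix $M<\infty$. For $\Psi$ in a small fixed $\mathcal H^2$-ball about $\Psi^a(t)$, put $\sigma=\rho_\Psi$. Define $w(t,\Psi)\in V_M\oplus\mathbb R$ by
$$B_f(\Psi,v^a+w)=\int f\ddot\rho\quad(f\in V_M),\qquad\int w\,n[\Psi^a,\Psi]=\operatorname{Re}\langle R,\Psi\rangle.\tag{12}$$
By Lemma 3, the first condition determines $P_Mw$. The second determines the mean, because $\int n[\Psi^a,\Psi]\ge N/2$.

Put $v=v^a+w$. Lemma 5 solves $i\dot\Psi=H_v\Psi$ from the ground state. By (7), (12) and conservation of the norm,
$$\int g\,(\sigma-\rho)=0\quad(g\in V_M\oplus\mathbb R),\qquad\operatorname{Im}\langle\Psi^a,\Psi\rangle=0.\tag{13}$$
The second identity uses $\frac d{dt}\langle\Psi^a,\Psi\rangle=i\langle R,\Psi\rangle-i\langle\Psi^a,\hat w\Psi\rangle$.

Let $\eta=\Psi-\Psi^a$, $\eta_j=\partial_t^j\eta$ and $w_j=\partial_t^jw$. Define
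$$X=\sum_{j\le2}\|\eta_j\|_1,\qquad Y=X+\sum_{j\le1}\big(\|\eta_j\|_2+\|w_j\|_{L^2}\big)+\|w_2\|_{H^{-1}},\qquad\mu=\varepsilon Y+\varepsilon^p .$$
Then $Y(0)=0$. We work on the largest initial subinterval of $[0,1/\varepsilon]$ on which $Y\le\varepsilon$. From now on, constants are independent of $M$ and $\varepsilon$.

**Step 3: equations for the difference.** Differentiating $i\dot\eta=H_v\eta+\hat w\Psi^a-R$ gives, for $j=0,1,2$,
$$i\dot\eta_j=H_v\eta_j+\hat w_j\Psi+G_j,\tag{14}$$
where
$$\begin{aligned}
G_0&=-\hat w\eta-R,\\
G_1&=\widehat{\dot v^a}\eta+\hat w\dot\Psi^a-\dot R,\\
G_2&=2\widehat{\dot v}\,\eta_1+\widehat{\ddot v^a}\eta+2\hat w_1\dot\Psi^a+\hat w\ddot\Psi^a-\ddot R .
\end{aligned}$$
Each product has one factor controlled by $Y$ and one of size $O(\varepsilon)$. In $\dot G_2$, the factor $w_2$ multiplies only elements of $\mathcal H^2$, and $\eta_2$ only potentials in $L^2$. So (4) gives
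$$\|G_j\|_0+\|\dot G_j\|_{-1}\le C\mu.\tag{15}$$

Similarly, $\partial_t^{j+1}(\sigma-\rho^a)=2n[\Psi,\dot\eta_j]+g_j$. Here $g_j$ is a combination of terms $n[\partial_t^l\Psi^a,\eta_k]$ and $n[\eta_1,\eta_k]$, with $l\ge1$ and $k\le2$. Hence $\|g_j\|_{H^1}\le C\varepsilon Y$. Since $w_j\in V_M\oplus\mathbb R$, (13) gives
$$\big|2\operatorname{Re}\langle\dot\eta_j,\hat w_j\Psi\rangle\big|=\Big|\int w_j\big(\partial_t^{j+1}(\rho-\rho^a)-g_j\big)\Big|\le CY\mu.\tag{16}$$
The density constraint has removed the uncontrolled derivative $\dot\eta_2$ and supplied a factor $\varepsilon$.

**Step 4: $X$ controls $Y$.** Apply (7) to $\Psi^a$ and subtract the result from (12). For $f\in V_M$,
$$\int wS_\sigma f=-\int v^aS_{\sigma-\rho^a}f-Q_f(\Psi+\Psi^a,\eta)+\ell(f),\qquad\ell=\mathcal O(\varepsilon^p)\text{ in }H^{-2}.\tag{17}$$
The functional $\ell$ includes $\frac14\int\Delta(\sigma-\rho^a)\Delta f$, in which (13) lets us replace $\sigma$ by $\rho$.

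Note that $\sigma-\rho^a=n[\Psi+\Psi^a,\eta]$. Apply Lemma 3 with $s=0$ to (17) and to its first time derivative. Apply it with $s=1$ to the second derivative. Using (4) and $Y\le\varepsilon$, we get
$$\begin{aligned}
\|w_0\|_{L^2}+\|w_1\|_{L^2}&\le C\big(\|\eta_0\|_{7/4}+\|\eta_1\|_{7/4}+\varepsilon^p\big),\\
\|w_2\|_{H^{-1}}&\le C\big(\|\eta_0\|_2+\|\eta_1\|_2+\|\eta_2\|_1+\varepsilon^p\big).
\end{aligned}$$
This argument bounds the mean-zero parts. The means obey the same bounds, by differentiating the second condition in (12), since $n[\Psi^a,\Psi]$ has two time derivatives bounded in $H^1$.

For $j\le1$, (5) and (14) give $\|\eta_j\|_2\le C(X+\|w_j\|_{L^2}+\mu)$. Interpolation gives $\|\eta_j\|_{7/4}\le CX^{1/4}Y^{3/4}$. So $Y\le C(X+X^{1/4}Y^{3/4}+\mu)$, and for small $\varepsilon$,
$$Y\le C(X+\varepsilon^p).\tag{18}$$

**Step 5: the residual is coercive and almost conserved.** Define
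$$\mathcal E=\sum_{j\le2}\Big(\langle\eta_j,H_v\eta_j\rangle+2\operatorname{Re}\langle\eta_j,G_j\rangle\Big).$$
By Lemma 4, (15), (16) and $\|\dot v\|_{L^2}\le C\varepsilon$,
$$\dot{\mathcal E}=\sum_{j\le2}\Big(\langle\eta_j,\widehat{\dot v}\eta_j\rangle+2\operatorname{Re}\langle\eta_j,\dot G_j\rangle-2\operatorname{Re}\langle\dot\eta_j,\hat w_j\Psi\rangle\Big)\le C\varepsilon\big(Y^2+\varepsilon^{2p-2}\big).\tag{19}$$

Because $\Psi_0$ is a non-degenerate *ground* state, (5) and the gap give
$$\langle\Phi,h\Phi\rangle\ge c\|\Phi\|_1^2-C|\langle\Psi_0,\Phi\rangle|^2 .$$
By (13) and $\|\Psi\|_0=1$, we have $2\langle\Psi^a,\eta\rangle=1-\|\Psi^a\|_0^2-\|\eta\|_0^2$. Differentiating at most twice gives $|\langle\Psi_0,\eta_j\rangle|\le C\mu$. Also $\|v-v_0\|_{L^2}\le C\varepsilon$. Therefore
$$\mathcal E\ge(c-C\varepsilon)X^2-CX\mu-C\mu^2 .$$
With (18), this yields $Y^2\le C\mathcal E+C'\varepsilon^{2p}$ for small $\varepsilon$. Integrating (19) from $\mathcal E(0)=0$ gives
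$$Y(t)^2\le C\varepsilon^{2p-2}+C\varepsilon\int_0^tY^2\qquad(t\le1/\varepsilon).$$
By Gronwall's lemma, $Y\le C\varepsilon^{p-1}$. As $p\ge3$, this is below $\varepsilon/2$ for small $\varepsilon$. By continuity and Lemma 5, the solution and the bound extend to all of $[0,1/\varepsilon]$.

**Step 6: removing the cutoff.** Fix $\varepsilon$. The pairs $(\Psi^M,w^M)$ are uniformly bounded and uniformly Lipschitz in $\mathcal H^2\times L^2$. Along a subsequence, $\Psi^M\to\Psi$ in $C_t\mathcal H^{7/4}$, and $w^M(t)\rightharpoonup w(t)$ in $L^2$ for every $t$. By (4), the integrated Schrödinger equation passes to the limit. By (13), $\rho_\Psi=\rho$.

The limit is Lipschitz in $\mathcal H^2\times L^2$ and satisfies
$$\|\Psi-\Psi^a\|_2+\|v-v^a\|_{L^2}\le C\varepsilon^{p-1}.$$
By Lemma 6 it is unique up to gauge, and in particular independent of $p$. Taking $p=\max(3,m+1)$ completes the proof. ∎

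## E Proof of Corollary 1: the driven system

Shift $v_{\rm ext}$ so that $h=H_{v_{\rm ext}}$ has ground energy zero. Let $\Phi_0(\tau)$ be its real ground state, which is smooth in $\tau$. By Lemma 5, the driven state $\Psi^\varepsilon$ is smooth in time with values in $\mathcal H^2$.

We use the standard adiabatic expansion [Ne93]. Set $\Phi_k=ih^{-1}\Phi_{k-1}'+\alpha_k\Phi_0$, where $\alpha_k$ is determined by $\langle\Phi_0,\Phi_k'\rangle=0$ and $\alpha_k(0)=0$. Then $h\Phi_k=i\Phi_{k-1}'$.

The functions $d_j=\partial_t^j\big(\Psi^\varepsilon-\sum_{k<p}\varepsilon^k\Phi_k\big)$ vanish at $t=0$ and satisfy
$$i\dot d_j=hd_j+\sum_{l\ge1}\binom jl\widehat{\partial_t^lv_{\rm ext}}\;d_{j-l}+\mathcal O(\varepsilon^p).$$
Fix $q$ and let $Z=\sum_{j\le q+1}\|d_j\|_0$. By (5) and induction, $\|d_j\|_2\le C(Z+\varepsilon^p)$ for $j\le q$. Since $h$ is self-adjoint, $\dot Z\le C\varepsilon Z+C\varepsilon^p$. So $Z=O(\varepsilon^{p-1})$ on $[0,1/\varepsilon]$.

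Taking $p=q+2$ shows that $\rho^\varepsilon\to\rho_{\Phi_0}$ in $C^q([0,1];H^2)$. By Proposition 1, $\rho^\varepsilon$ is a slow path for both systems when $\varepsilon$ is small.

Theorem 2 with zero interaction gives $v_s$ and its expansion in the $v_k^0$. With interaction $u$, uniqueness identifies the potential of Theorem 2 with $v_{\rm ext}$, which therefore has an expansion in the $v_k^u$. Subtracting the two expansions and using Theorem 1 gives (3). ∎

## F Proof of Proposition 2: optimality

Take $N=2$, $S_z=0$ and first period $2\pi$. Let $y$ be the first coordinate and let $u=\sin^2y-\cos y$. At zero potential, the spatial ground state is $\Psi_0\propto e^{\cos(y_1-y_2)}$. Its energy is zero and its density is the uniform density $\bar\rho$.

Consider the velocity $\rho'=\bar\rho\cos y$, which equals $-\operatorname{div}(\bar\rho\nabla\phi)$ for $\phi=\cos y$. In either system, put $\zeta=\Psi_0'+D_\phi\Psi_0$. Since $D_\phi\Psi_0=-h\hat\phi\Psi_0$, we have $\zeta\perp\Psi_0$, and expanding gives
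$$\mathcal K(\bar\rho,\rho')=\frac12\int\bar\rho\,|\nabla\phi|^2+\langle\zeta,h^{-1}\zeta\rangle .$$

Without interaction, the ground state is $\frac12\sqrt{\rho(x_1)\rho(x_2)}$, and $\zeta=0$.

With interaction, suppose that $\zeta=0$. Differentiating $h\Psi_0=0$ then gives $hD_\phi\Psi_0=\widehat{v_0'}\Psi_0$. So $\Psi_0^{-1}hD_\phi\Psi_0$ would be a sum of one-body functions. However,
$$D_\phi\Psi_0=-\tfrac12\big(\cos(2y_1-y_2)+\cos(2y_2-y_1)\big)\Psi_0,$$
$$\Psi_0^{-1}h\,\Psi_0=-\tfrac12\Delta+\sin(y_1-y_2)(\partial_{y_1}-\partial_{y_2}),$$
where the second line is an identity of operators. Thus $\Psi_0^{-1}hD_\phi\Psi_0$ contains the Fourier mode $-\frac34\cos(3y_1-2y_2)$, a contradiction. Hence $\mathcal K^u>\mathcal K^0$ in the direction $\cos y$.

Now take $\rho=\bar\rho+b(\tau)\cos y$, with $b$ smooth, small and zero for $\tau\le0$. Require $b(\frac12)=b'(\frac12)=0\ne b''(\frac12)$, and drive the system with $v_{\rm ext}=v_0^u[\rho]$. At $\tau=\frac12$, Theorem 1 gives $\int v_2\,\rho''=-2\mathcal K(\bar\rho,\rho'')$ for each system. So $v_2^0-v_2^u$ is not constant there. Since $\rho^\varepsilon\to\rho$ in $C^2([0,1];H^2)$, equation (3) with $m=1$ proves the claim. ∎

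## G Proof of Theorem 3: an excited state

The one-electron energies are $0,\frac12,\frac12,2,\dots$. So the determinant of the orbitals $e^{\pm iy}$ is the only eigenstate with energy $1$, and it is excited.

**An exact trajectory of uniform density.** The following potential is taken from the Akhmediev breather [AK86]. Let $\lambda=\sqrt3/2$, $c=\cosh\lambda t$ and $s=\sinh\lambda t$. Set
$$\Theta=c-\lambda\cos y>0,\qquad v^*=-\partial_y^2\log\Theta,$$
$$g_\pm=\lambda c-\cos y-\tfrac i2(s\mp\sin y),\qquad\varphi_\pm=e^{\pm iy-it/2}\,g_\pm/\Theta .$$
With $g=g_\pm$, the equation $i\dot\varphi_\pm=(-\frac12\partial_y^2+v^*)\varphi_\pm$ says that the following three expressions sum to zero:
$$\begin{aligned}
i(g_t\Theta-g\Theta_t)&=\tfrac\lambda2-\tfrac38c\cos y+\tfrac{i\lambda}4s\cos y\pm\tfrac\lambda2s\sin y,\\
\pm i(g_y\Theta-g\Theta_y)&=\tfrac\lambda2-\tfrac12c\cos y\pm\tfrac i4c\sin y\mp\tfrac\lambda2s\sin y,\\
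\tfrac12(g_{yy}\Theta-2g_y\Theta_y+g\Theta_{yy})&=-\lambda+\tfrac78c\cos y\mp\tfrac i4c\sin y-\tfrac{i\lambda}4s\cos y .
\end{aligned}$$
They cancel term by term. Moreover,
$$|g_+|^2+|g_-|^2=2(\lambda c-\cos y)^2+\tfrac12(s^2+\sin^2y)=2\Theta^2,$$
so $|\varphi_+|^2+|\varphi_-|^2=2$. For $t\le0$, both $v^*$ and $g_\pm/\Theta-e^{i\pi/6}$ are $O(e^{\lambda t})$, together with all their derivatives.

**Starting from the eigenstate.** Let $T=1/\varepsilon$. Take a smooth $\vartheta$ that equals $0$ for $t\le0$ and $1$ for $t\ge1$, and put
$$v^\varepsilon(t)=\vartheta(t)\,v^*(t-T).$$
Evolve the orbitals $e^{i\pi/6+iT/2}e^{\pm iy}$ under $v^\varepsilon$, and let $d_\pm$ be their differences from $\varphi_\pm(t-T)$.

Each $d_\pm$ solves the Schrödinger equation with potential $v^\varepsilon$ and a source supported in $0\le t\le1$. The source and the initial value are $O(e^{-\lambda T})$ in every $H^k$. Since $\int_0^T\|v^\varepsilon\|_{C^k}\,dt$ is bounded independently of $T$, Gronwall's lemma gives $\|d_\pm\|_{H^k}=O(e^{-\lambda T})$ on $[0,T]$. The equation gives the same bound for time derivatives.

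After normalizing the orbitals, it follows that $\partial_\tau^l(\rho^\varepsilon-\bar\rho)=O(\varepsilon^{-l}e^{-\lambda/\varepsilon})$ in $H^2$. On the other hand, $v^\varepsilon(T)=-\partial_y^2\log(1-\lambda\cos y)$ for every $\varepsilon\le1$, and this function is not constant. ∎
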